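# A Short Proof that Mistake-Bounded Models Suffice for Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Walsh, Subramanian, Littman, and Diuk (2010) that polynomially many valid teacher traces suffice in any domain whose transitions and rewards admit mistake-bounded predictors. The proof uses one telescoping sum, linearity of expectation, and Markov's inequality. We also settle a point that the original argument passes over: a predictor may change its predictions without making a mistake, and such changes can defeat the agent. Running two copies of the predictor removes the problem for every hypothesis class, with no change to the agent or the protocol.

## 1. Introduction

A student who plans well and still does worse than the teacher must be wrong about the world. Walsh et al. (2010) turned this observation into a general theorem for reinforcement learning (RL). Their agent learns a model from its own experience and from a teacher's demonstrations, and always acts optimally in that model. If the model is learned by a *mistake-bounded predictor* (MBP), then only polynomially many demonstrations arrive while the teacher is significantly better than the agent.

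The published argument is a sketch built on the Explore-Exploit-Explain Lemma. It divides episodes into three cases and applies an external simulation lemma in two of them. The passage from a chance of error in each episode to a lifetime bound is left to the reader.

This work gives a complete proof with fewer parts. We follow each trajectory until the model is first wrong or liable to change. A telescoping sum bounds the teacher's advantage by the probability that this happens, and these probabilities can simply be added over the agent's lifetime. No simulation lemma, known-state MDP, or concentration inequality is needed.

The result covers every MBP-learnable domain, including those with stochastic transitions and noisy, unknown rewards. It allows adversarial start states and any rule for when the teacher intervenes. One qualification is unavoidable: the theorem is false if it is read as allowing an arbitrary MBP to be used without preparation (Section 4.2). The usual learners need no preparation, and Proposition 1 supplies it for all others.

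## 2. Terminology

In this section, we recall the setting of Walsh et al. (2010) and put mistake-bounded predictors into a convenient form.

### 2.1. Reinforcement Learning

The environment is an MDP $\langle S,A,\mathcal T,R,\gamma\rangle$ with $\gamma<1$ and mean rewards satisfying $|R(s,a)|\le R_{\max}$. We write $V_{\max}=R_{\max}/(1-\gamma)$, and $V^\pi(s)$ for the expected discounted return of policy $\pi$ from $s$. Distances between next-state distributions are measured in the $L_1$ norm. For continuous spaces we assume the usual measurability.

A *model* is an MDP of the same form, with predictions $\hat{\mathcal T}$ and $\hat R$ in place of $\mathcal T$ and $R$. Its optimal value function $U$ satisfies $|U|\le V_{\max}$ and

$$U(s)=\max_a \hat Q(s,a),\qquad \hat Q(s,a)=\hat R(s,a)+\gamma\,\mathbb E_{s'\sim\hat{\mathcal T}(s,a)}\,U(s').$$

A *planner* returns a maximizing action. Termination is represented, in both the environment and the model, by an absorbing state with zero reward.

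### 2.2. Apprenticeship Learning

Each episode begins in a state $s_0$, which may depend on the past. The agent acts for at most $H$ steps. The teacher then decides, by any rule, whether to demonstrate. If so, it executes its policy $\pi_T$ afresh from $s_0$ for at most $H$ steps and hands over the resulting *trace* of states, actions, and rewards. We use *run* to mean either an agent's trajectory or a trace.

**Definition 1.** *A trace is **valid** if $V^{\pi_T}(s_0)-V^{\pi_A}(s_0)>\epsilon$, where $\pi_A$ is the agent's policy in that episode.*

The agent may replan during an episode. The reader may take $\pi_A$ to be either the policy planned at the start of the episode or the agent's actual replanning behavior. The proof covers both.

**Definition 2.** *An agent is **PAC-MDP-Trace** if, with probability at least $1-\delta$, its lifetime number of valid traces is at most a polynomial in $1/\epsilon$, $1/\delta$, $|A|$, $R_{\max}$, $1/(1-\gamma)$, and the description size of the MDP.*

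Throughout, we set

$$\rho=\frac{\epsilon}{10V_{\max}}.$$

Rewards beyond the time cap are never observed, so the cap must be long enough for runs to reflect values, as is implicit in the original argument. We assume that either $\gamma^H\le\rho$ or every run terminates within $H$ steps. The first condition holds once $H\ge\ln(1/\rho)/(1-\gamma)$. If values and planning are instead truncated at the cap, the second holds for every $H$ after a step counter is added to the state.

### 2.3. Frameworks for Learning Models

An online learner for an unknown function $h^*$ maintains a prediction function $h$, which can be read without being altered. It is updated on a stream of inputs with possibly noisy labels. Each input may depend on the whole past, and its label is then drawn afresh.

**Definition 3.** *A learner is an **MBP** with parameters $(\eta,\delta,B)$ if, on any such stream, with probability at least $1-\delta$, at most $B$ inputs $x$ satisfy $\|h(x)-h^*(x)\|>\eta$ when they arrive. These inputs are its **mistakes**. A class is **efficiently MBP learnable** if $B$ can be made polynomial in $1/\eta$, $1/\delta$, and the description size.*

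A planner also needs the predictions to stay in place while it relies on them.

**Definition 4.** *An input $x$ is **quiet** for a learner in its current state if $\|h(x)-h^*(x)\|\le\eta$ and an update on $x$ leaves the function $h$ unchanged, whichever label is drawn. Otherwise, $x$ is a **surprise**. The learner is **steady** with parameters $(\eta,\delta,K)$ if, on any stream, with probability at least $1-\delta$, it receives at most $K$ surprises.*

Whether an input is a surprise is settled before its label is drawn, although the learner need not be able to tell. Every steady learner is an MBP. Conversely, every MBP can be made steady.

**Proposition 1.** *Two copies of an MBP with parameters $(\eta,\delta,B)$ yield a steady learner with parameters $(3\eta,2\delta,2B)$.*

*Proof.* Call the copies the *monitor*, with predictions $g$, and the *speaker*, with predictions $h$. Report the speaker's predictions. Give every example to the monitor. Give an example with input $x$ to the speaker exactly when $\|h(x)-g(x)\|>2\eta$ before the update.

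This rule ignores the label, so both copies see legitimate streams. With probability at least $1-2\delta$, they make at most $2B$ mistakes in total on the examples given to them.

Consider an input $x$ on which no such mistake occurs. Then $g(x)$ is within $\eta$ of $h^*(x)$. If the speaker had been given the example, $h(x)$ would also be within $\eta$ of $h^*(x)$, and so within $2\eta$ of $g(x)$, contrary to the rule. Hence the speaker is not updated, and $\|h(x)-h^*(x)\|\le2\eta+\eta$. Thus $x$ is quiet at accuracy $3\eta$. □

## 3. Efficiency Results

In this section, we prove the main theorem. The agent is the MBP-Agent of Walsh et al. (2010), restated as Algorithm 1.

> **Algorithm 1** MBP-Agent
>
> Maintain a model given by a transition learner $L_T$ and a reward learner $L_R$. In each episode:
>
> 1. At every step, take the planner's action for the current model, and update both learners on the outcome.
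> 2. If a trace arrives, update both learners on its steps, in order.

**Theorem 1.** *Let $L_T$ and $L_R$ be steady, with accuracies $(1-\gamma)\rho$ and $R_{\max}\rho$ respectively, failure probabilities $\delta/3$ each, and surprise bounds summing to $K$. With probability at least $1-\delta$, the MBP-Agent receives at most*

$$K+\frac{30\,V_{\max}(K+1)}{\epsilon\,\delta}$$

*valid traces. Consequently, in every domain whose transitions and rewards are efficiently MBP learnable, the MBP-Agent with the learners of Proposition 1 is PAC-MDP-Trace.*

Call a step a surprise if its pair $(s,a)$ is a surprise for either learner. The following lemma says that, unless a surprise is likely, the agent earns about what the model promises and the teacher earns little more.

**Lemma 1.** *Condition on everything that precedes a run, including its start state $s_0$ and who is to act. Let $U$ be the optimal value function of the model at that moment, and let $p$ be the probability that the run contains a surprise. Then*

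$$V^{\pi_A}(s_0)\ \ge\ U(s_0)-2V_{\max}(p+2\rho)\quad\text{if the run is the agent's,}$$

$$V^{\pi_T}(s_0)\ \le\ U(s_0)+2V_{\max}(p+2\rho)\quad\text{if the run is a trace.}$$

We first derive the theorem from the lemma.

*Proof of Theorem 1.* Number the runs in the order in which they occur. Let $X_i$ indicate that run $i$ contains a surprise, and let $p_i$ be its conditional probability as in Lemma 1.

Suppose run $i+1$ is a valid trace, so that run $i$ is the agent's run in the same episode. If $X_i=0$, the two runs start with the same state and the same model. Subtracting the bounds of Lemma 1 gives

$$10V_{\max}\rho=\epsilon<V^{\pi_T}(s_0)-V^{\pi_A}(s_0)\le 2V_{\max}(p_i+p_{i+1}+4\rho),$$

so $p_i+p_{i+1}>\rho$. Different episodes involve different runs, so the number $N$ of valid traces satisfies

$$N\le\sum_i X_i+\frac1\rho\sum_i p_i. \tag{1}$$

Let $I_i$ indicate that $X_1+\dots+X_{i-1}\le K$. This indicator is determined before run $i$, and $\sum_i I_iX_i\le K+1$ always holds. Therefore

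$$\mathbb E\sum_i I_ip_i=\mathbb E\sum_i I_iX_i\le K+1.$$

By Markov's inequality, $\sum_i I_ip_i\le3(K+1)/\delta$ except with probability at most $\delta/3$. By steadiness, $\sum_iX_i\le K$ except with probability at most $2\delta/3$, and in that case every $I_i$ equals 1. Substituting in (1) gives the bound.

For the last claim, apply Proposition 1 to MBPs run with one third of the stated accuracies and failure probability $\delta/6$. Then $K$ is twice the sum of their mistake bounds, which is polynomial. □

*Proof of Lemma 1.* Let $\pi$ be $\pi_A$ or $\pi_T$, as appropriate. Let $\sigma$ be the first step $t\in\{0,\dots,H-1\}$ that is a surprise, with $\sigma=H$ if there is none. Steps after termination are predicted exactly and cause no updates, so they count as quiet.

The model does not change before step $\sigma$, so the first $\sigma$ steps follow $\pi$ under either reading of $\pi_A$. Extend them to an infinite trajectory of $\pi$, and put $G_t=\sum_{u\ge t}\gamma^{u-t}R(s_u,a_u)$. Then $\mathbb E\,G_0=V^\pi(s_0)$, and telescoping gives

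$$G_0-U(s_0)=\sum_{t<\sigma}\gamma^t\big[R(s_t,a_t)+\gamma U(s_{t+1})-U(s_t)\big]+\gamma^\sigma\big[G_\sigma-U(s_\sigma)\big]. \tag{2}$$

The last term has magnitude at most $2V_{\max}$. When $\sigma=H$, the condition on the cap improves this to $2V_{\max}\rho$. Since $\Pr[\sigma<H]=p$, its expected magnitude is at most $2V_{\max}(p+\rho)$.

Whether $t<\sigma$ is settled before $s_{t+1}$ is drawn, and if $t<\sigma$, the model is accurate at $(s_t,a_t)$. On that event, given the history through $a_t$, the mean of $R(s_t,a_t)+\gamma U(s_{t+1})$ differs from $\hat Q(s_t,a_t)$ by at most

$$R_{\max}\rho+(1-\gamma)\rho\,V_{\max}=2R_{\max}\rho.$$

With weights $\gamma^t$, these errors total at most $2V_{\max}\rho$. Taking expectations in (2), we find that $V^\pi(s_0)-U(s_0)$ is within $2V_{\max}(p+2\rho)$ of

$$\mathbb E\sum_{t<\sigma}\gamma^t\big[\hat Q(s_t,a_t)-U(s_t)\big].$$

Every summand is at most zero, which proves the bound for a trace. Every summand equals zero when the planner chooses the actions, which proves the bound for the agent. □

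In summary, a valid trace either follows a surprise or comes with a definite chance of one, and the supply of surprises is limited.

**Remark.** Although Definition 2 does not require it, the factor $1/\delta$ can be made logarithmic by the standard exponential form of Markov's inequality. Given the past, $2^{-X_i}e^{p_i/2}$ has mean $(1-p_i/2)e^{p_i/2}\le1$, so the product of the first $n$ such factors has mean at most 1. Hence

$$\Pr\Big[\sum_iX_i\le K\ \text{ and }\ \sum_{i\le n}p_i>2K+2\ln\tfrac3\delta\Big]\le 2^Ke^{-K}\,\frac\delta3\le\frac\delta3.$$

Letting $n\to\infty$ and using (1) gives $N\le K+\frac{20V_{\max}}{\epsilon}\big(K+\ln\frac3\delta\big)$ with probability at least $1-\delta$.

## 4. Example Domain Classes

We now show that the usual learners can be used as they are, and that some others cannot.

### 4.1. KWIK and Classical MB Learners

A KWIK learner (Li et al., 2008) either predicts accurately or answers "I don't know", and gives the latter answer a bounded number of times. Walsh et al. (2010) turn it into an MBP by replacing that answer with a guess and withholding all other examples. With a fixed guess, this learner is already steady: when the KWIK guarantee holds, only the "I don't know" inputs can be surprises. This is the type of learner they use for flat and linear MDPs.

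In a noiseless class, a mistake-bound (MB) learner that changes its predictions only after a mistake is also steady. The standard learners for conjunctions and $k$-term DNF are examples. In both cases Theorem 1 applies directly, without Proposition 1.

### 4.2. A Learner That Is Not Steady

**Proposition 2.** *There is a deterministic domain, and an MBP for it with mistake bound 1, with which the MBP-Agent receives a valid trace in every episode for any $\epsilon<1/2$.*

*Proof.* There is one nonterminal state, with two actions $a$ and $b$ that are both known to end the episode. Action $a$ pays $1/2$, and action $b$ pays an unknown $\theta\in\{0,1\}$.

The reward learner always predicts $1/2$ for $a$. Until its first mistake, it predicts 1 for $b$ if its most recent input was $a$, and 0 otherwise. A mistake reveals $\theta$, which it predicts from then on. It therefore makes at most one mistake on any stream.

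Let $\theta=1$, and let the teacher always demonstrate $b$. The agent initially values $b$ at 0, so it plays $a$. The prediction for $b$ becomes 1. The trace is then predicted correctly, after which the prediction returns to 0. This cycle repeats forever, with a value gap of $1/2$ each time. □

The original argument counts a visit to a pair that was mispredicted at the start of the episode as a mistake of the learner. Here every trace makes such a visit, yet the learner never errs. Steadiness is what justifies a count of this kind, and by Proposition 1 it excludes no hypothesis class.

## 5. Related Work and Conclusions

The protocol, the agent, and the main theorem are due to Walsh et al. (2010), who built on Abbeel & Ng (2005). The idea that a value gap must show up as model error along the agent's trajectory or the teacher's comes from those papers. Walsh et al. (2011) later combined the protocol with autonomous exploration. Counting updates together with visits to unknown pairs follows the PAC-MDP framework of Strehl et al. (2006; 2009). That framework proceeds through a known-state MDP, a simulation lemma (Kearns & Singh, 2002), and a Hoeffding bound.

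Telescoping against a single value function is a known technique. Equation (2) is a stopped form of the identity behind Theorem 2 of Xie & Jiang (2020). Vemula et al. (2023) give a closely related decomposition for learned models, refining the analysis of Ross & Bagnell (2012). The latter two papers hold the model fixed while collecting data, control how the data are sampled, and bound average performance over a given number of iterations. Stopping at the first surprise lets the same algebra handle updates within an episode and a teacher who chooses when to intervene.

Proposition 1 is a counterpart, for noisy labels, of the classical observation that a mistake-bound learner need only update after its mistakes (Littlestone, 1988). Noise hides the mistakes, so a second copy takes the place of the true label. Using disagreement between two predictors to decide when to update was proposed by Malach & Shalev-Shwartz (2017). In our version one copy sees every example, which is what guarantees accuracy when the two agree. We do not know of an earlier statement of Proposition 1 or Proposition 2.

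In this work, we have shown that efficient apprenticeship learning in all MBP-learnable domains follows from a stopped telescoping sum and a first-moment count, once a triangle inequality has made the learners steady. The argument relies on no outside lemma and gives an explicit bound on the number of valid traces.
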